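# The Noise Law Sets the Price of Drift in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When the parameter of a linear bandit drifts by a total of $B_T$ over $T$ rounds, the dynamic regret is of order $B_T^{1/3}T^{2/3}$ in the worst case over sub-Gaussian noise. We ask what it is for each individual noise law $P$, and whether $P$ must be known. Let $I_P(\sigma)$ be the Fisher information of the noise smoothed at scale $\sigma$, and let
$$\rho_P(b)=\sup_{0<\sigma\le 1}\min\Big\{\sigma,\ \sqrt{b/(\sigma I_P(\sigma))}\Big\}.$$
We give one policy that knows neither $P$ nor $B_T$ and has dynamic regret $\widetilde O(d^{5/2})\,T\rho_P((B_T+1)/T)$, for every sub-Gaussian $P$ and arbitrary oblivious decision sets in dimension $d$. A lower bound for learners who know both matches this, up to factors polynomial in $d$ and $\log T$, under a monotonicity condition on $\sigma^2I_P(\sigma)$ that requires no symmetry or shape constraint. Every exponent of $T$ between $1/2$ and $2/3$ occurs, and we characterize the laws with exponent $2/3$. Ignorance of the law costs about one unit of variation budget, although without drift it can cost a polynomial factor.

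## 1 Introduction

Cheung, Simchi-Levi and Zhu [7] introduced the drifting linear bandit. Decision sets change from round to round, the parameter moves within a variation budget $B_T$, and the noise is i.i.d. from an unknown sub-Gaussian law. They proved a lower bound of order $B_T^{1/3}T^{2/3}$, which has been the target of the subsequent literature.

That bound is a worst case over noise laws, and the model holds something that least squares does not use. The parameter moves, but the noise law stays fixed. Old observations lose their value for estimating the parameter and keep it for estimating the law. A learner could therefore learn the shape of the noise over the whole horizon and use it to track the parameter from far fewer recent observations. The obstacle is that the noise is never observed apart from the drift.

We show that this can be done, and that it changes the exponent of the regret. Our contributions are as follows.

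- **One policy for all laws.** Without knowing $P$ or $B_T$, it attains the rate $T\rho_P((B_T+1)/T)$ for every $P$ (Theorem 4).
- **A lower bound for each law.** It holds for learners who know $P$ and $B_T$ (Theorem 1). It matches the upper bound for all log-concave laws and all laws in the table below, among others.
- **When $2/3$ is the true exponent.** Among all sub-Gaussian laws, this happens if and only if $I_P(\sigma)=\sigma^{-o(1)}$ as $\sigma\to0$ (Corollary 2).
- **Drift makes the law free.** On one family of laws, not knowing the law costs only logarithms when $B_T\ge1$, but costs a polynomial factor when $B_T=0$ (Proposition 2).

| Noise law | Minimax dynamic regret, fixed $d$, up to logarithms |
|---|---|
| Finite Fisher information, e.g. Gaussian | $B_T^{1/3}T^{2/3}$ |
| A shift by $v$ has squared Hellinger distance $\asymp\lvert v\rvert^\alpha$, $1<\alpha<2$, e.g. Beta$(\alpha,\alpha)$ or a nowhere differentiable density | $B_T^{1/(1+\alpha)}T^{\alpha/(1+\alpha)}$ |
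| An atom, or a jump in the density, e.g. uniform or any discrete law | $\sqrt{B_TT}$ |

The results have three limits. We do not determine the optimal power of $d$. The two bounds can differ for laws whose profile $\sigma^2I_P(\sigma)$ oscillates across scales. Finally, one step of the policy is an exhaustive search, so we make no claim of computational efficiency.

**Related Works.** The rate $B_T^{1/3}T^{2/3}$ for multi-armed bandits is due to Besbes et al. [4]. For linear bandits, the sliding-window guarantee of [7] requires orthogonal actions. Without that assumption, the known analyses of forgetting give $T^{3/4}$ [23]. Wei and Luo [20] obtain $T^{2/3}$ for a fixed decision set and an unknown budget. For changing decision sets and a known budget, Hu et al. [12] obtain $\widetilde O(d\sqrt T+d^{5/6}B_T^{1/3}T^{2/3})$. Variance-dependent bounds [19, 22] improve the rate when the variance tends to zero. To our knowledge, no earlier bound in this model beats the exponent $2/3$ for a fixed law of positive variance.

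Adapting to an unknown error law is classical in statistics [5, 16], as are the faster rates available for irregular densities [14]. Smoothed Fisher information, and Newton steps with a smoothed score, come from Gupta et al. [10, 11], who study location estimation from i.i.d. samples. In that setting, adapting to the optimal rate of each law is impossible in general [8].

We use several further ideas from earlier work: independent elimination layers [1, 6], regression that abstains when unsure [17], its robustness to misspecification [18], medians of estimates [15, 21], score matching [13], and random restarts that detect change [2, 20]. Our lower bound builds on the block constructions of [4, 9].

## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The letters $C,c$ denote absolute positive constants that may change between occurrences, and $\widetilde O$ hides powers of $\log T$. For a law $Q$ on $\mathbb R$, $Q^v$ is its translate by $v$.

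The Hellinger distance is defined by $H(Q,Q')^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. It dominates total variation. Its square is convex, and is subadditive over independent samples.

### 2.2 Learning Model

Let $d\ge2$. An oblivious adversary fixes nonempty compact sets $D_t$ and parameters $\theta_t$ in the unit ball of $\mathbb R^d$, with $\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le B_T$. In round $t$ the learner sees $D_t$, plays $X_t\in D_t$, and observes
$$Y_t=\langle X_t,\theta_t\rangle+\eta_t .$$
The $\eta_t$ are i.i.d. with a centered, 1-sub-Gaussian law $P$. The dynamic regret $\mathcal R_T(\pi)$ of a policy $\pi$ is the supremum, over the adversary's choices, of
$$\mathbf E\sum_t\Big[\max_{x\in D_t}\langle x,\theta_t\rangle-\langle X_t,\theta_t\rangle\Big].$$
Let $\mathcal R_T^*(P,B_T)$ be its infimum over policies that know $P$ and $B_T$.

We assume $|D_t|\le K$. Replacing $D_t$ by a $1/T$-net costs at most 1 in regret, so we may always take $K\le(3T)^d$.

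Let $\xi$ have the logistic density $\kappa(y)=1/(4\cosh^2(y/2))$, and let $\kappa_\sigma$ be the density of $\sigma\xi$. Let $P_\sigma$ be the law of $\eta+\sigma\xi$, with density $p_\sigma$. Define
$$I_P(\sigma)=\int\frac{(p_\sigma')^2}{p_\sigma},\qquad J_P(\sigma)=\sigma^2I_P(\sigma),\qquad J_P^*(\sigma)=\sup_{0<s\le\sigma}J_P(s).$$
We often drop the subscript $P$. Since $|\kappa_\sigma'|\le\kappa_\sigma/\sigma$,
$$|p_\sigma'|\le p_\sigma/\sigma,\qquad p_\sigma(y+e)\le\exp(|e|/\sigma)\,p_\sigma(y).\tag{1}$$
The Cramér–Rao inequality, (1), and the identity $\int((\sqrt{p_\sigma})')^2=I(\sigma)/4$ give
$$\frac1{\operatorname{Var}(P)+4\sigma^2}\le I(\sigma)\le\frac1{\sigma^2},\qquad H(P_\sigma,P_\sigma^v)\le\frac{|v|}2\sqrt{I(\sigma)}.\tag{2}$$
The logistic law is self-decomposable: for $s<\sigma$, $\sigma\xi$ is distributed as $s\xi$ plus an independent variable. Hence $I$ is nonincreasing.

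## 3 Lower Bound

The rate in the abstract equals $\rho_P(b)=\sup_{\sigma\le1}\min\{\sigma,\sqrt{b\sigma/J(\sigma)}\}$. Define $\underline\rho_P(b)$ by the same formula with $J^*$ in place of $J$. Taking $\sigma=1$ shows that $\underline\rho_P(b)\ge\sqrt b$ for $b\le1$.

**Theorem 1.** *For every $P$ and $1\le B_T\le T/64$,*
$$\mathcal R_T^*(P,B_T)\ge\frac{c}{\log T}\,T\,\underline\rho_P(B_T/T).$$

*Sketch Proof.* The mean of an inferior arm occasionally rises by about $\sigma$. Checking for such a rise takes about $1/J^*(\sigma)$ pulls, so the learner either pays for frequent checks or misses the rises. Appendix A has the complete proof. ∎

## 4 Score-Corrected Least Squares Estimator

For the upper bounds we assume that $d\le T$ and that $T$ exceeds an absolute constant, as the final bounds are otherwise trivial. With a sufficiently large absolute constant $C_*$, set
$$L=\lfloor\log_2T\rfloor-1,\qquad\delta=\frac1{32\sqrt{dL}},\qquad\lambda=\lceil C_*L/\delta^2\rceil,\qquad r=\lceil80\ln(KT)\rceil .$$
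Thus $\lambda\asymp dL^2$ and $\lambda\le T^2$. *Level* $j\in\{0,\dots,L\}$ has accuracy $u_j=2^{-j}\ge2/T$, smoothing scale $\sigma_j=\lambda u_j$, and information $I_j=I(\sigma_j)$.

Suppose a mean reward is known to accuracy $u_{j-1}$. A Newton step with the score of $P_{\sigma_j}$ turns a reward into a pseudo-reward with variance about $1/I_j$, which can be far below $\operatorname{Var}(P)$. The step is nearly unbiased for every law, because of the following lemma.

**Lemma 1.** *Let $\sigma\ge1/T$, let $p$ be a translate of $p_\sigma$, and let $s=-p'/p$. Write $\|\cdot\|_p$ for the norm of $L_2(p)$. For bounded $g$, put $G(e)=\int g(y)p(y-e)\,dy$. Then*
$$|G''(e)|\le\frac{CL}{\sigma}\sqrt{I(\sigma)}\,\|g\|_p\quad\text{for }|e|\le\sigma/4,\qquad\|s'\|_p\le\frac{CL}\sigma\sqrt{I(\sigma)}.$$

*Sketch Proof.* The function $G'$ is close to a polynomial of degree $O(L)$, and Bernstein's inequality applies. See Appendix B. ∎

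A *transform* at level $j$ is a bounded function $\psi_j$ together with a number $\hat I_j>0$. The transforms of levels $1,\dots,k$ are *valid* if there are offsets $a_0=0,a_1,\dots,a_k$ such that, for all $j\le k$ and $|e|\le2u_j$,
$$\begin{gathered}I_j/2\le\hat I_j\le2I_j,\qquad|a_j-a_{j-1}|\le1+\sigma_j,\qquad\operatorname{Var}\psi_j(\eta-a_{j-1}+e)\le2/I_j,\\ \big|\mathbf E\,\psi_j(\eta-a_{j-1}+e)-e-(a_j-a_{j-1})\big|\le\delta u_j.\end{gathered}\tag{3}$$
The learner need not know the offsets, since they are common to all actions.

A *tracker of depth $k$* has $r$ cells at each level $j\in[k]$. A cell stores pairs $(\bar x,\tilde Y)$, where $\bar x=(x,1)$. It predicts by ridge regression with matrix $V=T^{-2}\mathrm{Id}+\sum\bar x\bar x^\top$. Let $f_0=0$, and let $f_j(x)$ be the median of the $r$ predictions at level $j$. A level-$j$ cell is *unsure* of $x$ if
$$\|\bar x\|_{V^{-1}}>\tau_j:=\min\{1,\ u_j\hat I_j^{1/2}/8\}.$$
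When shown a set $D$, the tracker acts as follows.

- If some cell is unsure of some $x\in D$, the tracker *abstains*. It picks such a cell of lowest level $j$ and such an $x$, breaking ties by a fixed rule. It requests that $x$ be played, and stores in that cell the pseudo-reward
$$\tilde Y=f_{j-1}(x)+\psi_j\big(Y-f_{j-1}(x)\big).$$
- Otherwise it *predicts* $f_k$ on $D$ and stores nothing.

Which rounds it abstains on, and which actions each cell stores, do not depend on the rewards. Put
$$\hat N_k=r\sum_{j\le k}\lceil16dL/\tau_j^2\rceil,\qquad N_k=rdL\sum_{j\le k}\frac1{u_j^2I_j}.$$
The learner knows $\hat N_k$. Valid transforms give $\hat N_k\le CN_k$.

**Theorem 2.** *A tracker of depth $k$ abstains at most $\hat N_k$ times. Suppose its transforms are valid, and it is shown a fixed sequence of sets in rounds whose parameters lie within $\delta u_k$ of one another. Then, with probability at least $1-T^{-8}$, whenever it predicts on a set $D$ in a round $t$,*
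$$|f_k(x)-\langle x,\theta_t\rangle-a_k|\le u_k\quad\text{for all }x\in D.$$

*Sketch Proof.* We use induction on the level. Least squares amplifies bias by at most $4\sqrt{dL}$, and the median controls the noise. See Appendix C. ∎

## 5 Incumbent–Challenger Elimination (ICE): Adapting to the Budget

In this section the transforms are given.

### 5.1 Design Intuition

When the noise is not Gaussian, changes of different sizes need different amounts of memory, so we use a separate layer for each accuracy $u_k$. Layer $k$ sees only actions that the coarser layers consider $O(u_k)$-optimal. A fresh tracker there costs $O(u_kN_k)$ regret. The parameter moves by $\delta u_k$ at most $S_k:=1+B_T/(\delta u_k)$ times. Balancing fresh starts against stale predictions costs $u_k\sqrt{S_kN_kT}$.

Since $S_k$ is unknown, the layer checks its tracker against randomly started challengers. It starts them more often as it finds more disagreements.

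### 5.2 Design Details

Each layer $k$ runs in phases $n=1,2,\dots$. A phase begins with two fresh trackers of depth $k$, the *incumbent* and the *challenger*, and uses the rate
$$q_n=\min\Big\{1/2,\ \sqrt{n/(\hat N_kT)}\Big\}.$$

**Algorithm 1 (ICE, one round).** There is one layer for each available transform. Set $D^1=D_t$, and visit the layers $k=1,2,\dots$ until one of them stops the round.

1. Show $D^k$ to the incumbent. If it abstains, play its request and stop.
2. Show $D^k$ to the challenger. If it abstains, play its request and stop.
3. If their predictions differ by more than $2u_k$ somewhere on $D^k$, play any action in $D^k$, end the phase, and stop.
4. Otherwise, with $f$ the incumbent's prediction, pass on $D^{k+1}=\{x\in D^k:f(x)\ge\max_{D^k}f-6u_k\}$.

If no layer stops the round, play any remaining action. Afterwards, each visited layer whose phase continues replaces its challenger by a fresh one, independently with probability $q_n$. We call a replacement a *birth*.

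### 5.3 Regret Analysis

**Theorem 3.** *Run ICE on a fixed subsequence of at most $\ell\le T$ rounds. If the first $k^*\ge0$ transforms are valid, then its expected regret is at most*
$$12u_{k^*}\ell+C\sum_{k\le k^*}u_k\min\big\{T,\sqrt{S_kN_kT}\big\},$$
*whatever the later transforms are.*

*Sketch Proof.* Layer $k$ has at most $S_k$ phases. Apart from errors that are affordable anyway, phase $n$ ends after $O(1/q_n)$ errors in expectation. See Appendix D. ∎

## 6 Score-Learning ICE (SLICE): Adapting to the Noise Law

### 6.1 Design Challenges

Learning the score requires accurate residuals, and accurate residuals require the score. Moreover, at accuracy $u$ the score has about $1/u$ degrees of freedom. A stretch in which the parameter stays still may be far too short to learn them. Plain pooling of many stretches is unsafe, because a few residuals spoiled by drift can bury information that sits where the density is small.

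### 6.2 Design Intuition

Scale breaks the circle. Level $j$ smooths at $\sigma_j\gg u_{j-1}$, so residuals from level $j-1$ are accurate enough to train it.

To resist drift, we evaluate each candidate score on many short blocks and take the median. About $B_T/u$ blocks are needed to outvote the drift, and about $1/u$ blocks pay for the number of candidates. This is why the unknown law costs about one unit of budget.

### 6.3 Design Details

Let $\mathcal G_j$ be the finite set of functions that vanish outside $[-30\lambda L,30\lambda L)$, are constant on each interval $[iu_j,(i+1)u_j)$, and take values that are multiples of $T^{-4}$ of modulus at most $1/\sigma_j$. Then $\ln|\mathcal G_j|\le C\lambda L^2/u_j$. For $g\in\mathcal G_j$, define the score-matching criterion
$$\phi_g=2\,g*\kappa_{\sigma_j}'-g^2*\kappa_{\sigma_j}.$$

**Training level $j$.** The input is a time-ordered list of $n$ pairs $(X_t,Y_t)$, together with the transforms below level $j$. Start with $m=\hat N_{j-1}+1$, and repeat the following while $2m\le n$.

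1. Cut the list into $M=\lfloor n/(2m)\rfloor$ consecutive blocks of $2m$ pairs.
2. In each block, run a fresh tracker of depth $j-1$ on the singletons $\{X_t\}$. Keep the residuals $Y_t-f_{j-1}(X_t)$ of the first $m$ rounds in which it predicts.
3. Let $\hat F(g)$ be the median, over blocks, of the average of $\phi_g$ on the kept residuals. Let $\hat g$ maximize $\hat F$ over $\mathcal G_j$, and put $\hat I_j=\hat F(\hat g)$.
4. If $mu_j^2\hat I_j\ge1$, return $\psi_j=(\hat g*\kappa_{\sigma_j})/\hat I_j$ and $\hat I_j$. Otherwise double $m$.

If nothing is returned, this level and all later ones are omitted.

**Algorithm 2 (SLICE).** For $\ell=1,2,4,\dots$, the epoch of length $\ell$ consists of rounds $\ell,\dots,2\ell-1$, truncated at $T$.

1. Deal the previous epoch's pool in turn to the $L$ levels, and train the levels in increasing order.
2. Start a fresh ICE with these transforms, and start an empty pool.
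3. In each round, play the action that ICE chooses, then toss a fair coin. On tails, update ICE. On heads, leave its state unchanged and put $(X_t,Y_t)$ in the pool.

### 6.4 Regret Analysis

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Suppose the transforms below level $j$ are valid. Suppose level $j$ is trained on fixed actions, with fresh noise, on at least*
$$n_j:=C_1N_j\,(B_T/\delta+\lambda L^2)/u_j$$
*pairs. Then, with probability at least $1-T^{-8}$, training returns a transform and levels $1,\dots,j$ are valid.*

The proof is in Appendix E.

**Theorem 4.** *Let $\Lambda=d^{3/2}(B_T+\sqrt d)\ln(KT)$. For every $P$ and every $B_T\ge0$,*
$$\mathcal R_T(\mathrm{SLICE})=\widetilde O\Big(\sup_{0<u\le1}\min\Big\{uT,\sqrt{\frac{\Lambda T}{u\,I_P(\lambda u)}}\Big\}\Big).\tag{4}$$
*In particular, for arbitrary decision sets,*
$$\mathcal R_T(\mathrm{SLICE})=\widetilde O(d^{5/2})\;T\,\rho_P\big((B_T+1)/T\big).$$
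*The hidden factors do not depend on $P$.*

*Sketch Proof.* Theorem 3 covers the levels that have been trained. The regret incurred while waiting to train a level is of the same order. See Appendix F. ∎

By (2), the bound (4) is always $\widetilde O\big((\operatorname{Var}(P)\Lambda)^{1/3}T^{2/3}+d\sqrt{\Lambda T}\big)$. So for $B_T\ge\sqrt d$, SLICE retains the leading term $d^{5/6}B_T^{1/3}T^{2/3}$ of [12] under every law.

## 7 Consequences and Examples

Call $P$ *regular* if $\sup_{\sigma\le1}J_P^*(\sigma)/J_P(\sigma)<\infty$. In the two corollaries, $P$ and $d$ are fixed, and hidden factors may depend on them. Proofs are in Appendices G and H.

**Corollary 1.** *Suppose $P$ is regular, or $\inf_{\sigma\le1}\sigma I_P(\sigma)>0$. For $1\le B_T\le T/64$, both $\mathcal R_T^*(P,B_T)$ and $\mathcal R_T(\mathrm{SLICE})$ are $\widetilde\Theta\big(T\rho_P(B_T/T)\big)$.*

**Corollary 2.** *Let $B_T=T^\beta$ with $0\le\beta<1$.*

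*(a) If $I_P(\sigma)=\sigma^{-\gamma+o(1)}$ as $\sigma\to0$, then both regrets equal $B_T^{\zeta}T^{1-\zeta+o(1)}$, where $\zeta=1/(3-\min\{\gamma,1\})$.*

*(b) For every $P$, $\mathcal R_T^*(P,B_T)=B_T^{1/3}T^{2/3+o(1)}$ if and only if $I_P(\sigma)=\sigma^{-o(1)}$.*

The next proposition gives the table in the introduction.

**Proposition 1.**

*(a) If $P$ has finite Fisher information, then $I(\sigma)\asymp1$ on $(0,1]$.*

*(b) If $H(P,P^v)^2\asymp|v|^\alpha$ near $0$, with $0<\alpha\le2$, then $J(\sigma)\asymp\sigma^\alpha$ on $(0,1]$.*

*(c) Every log-concave density is regular.*

*(d) If $P$ has an atom, or a density with finite and unequal one-sided limits at some point, then $\inf_{\sigma\le1}\sigma I(\sigma)>0$.*

For $1<\alpha<2$, part (b) covers the centered Beta$(\alpha,\alpha)$ law, by direct integration. It also covers the density proportional to $(1-y^2)_+^2(1+\epsilon W(y))$, where $W(y)=\sum_{j\ge0}2^{-j\alpha/2}\cos(2^{j+1}\pi y)$ and $\epsilon>0$ is small. Here Hölder continuity gives the upper estimate, and Parseval's identity on $[-1/2,1/2]$ gives the lower one. This density is nowhere differentiable inside its support.

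Finally, the additive unit of budget in Theorem 4 cannot be dropped.

**Proposition 2.** *Let $d=2$. For every large $T$ there is a family of noise laws such that:*

*(a) for $1\le B_T\le T/64$, SLICE has regret $\widetilde O(\sqrt{B_TT})$ uniformly over the family, which is optimal for each member;*

*(b) for $B_T=0$, a learner who knows the law can have regret $\widetilde O(1)$;*

*(c) for $B_T=0$, every policy has regret at least $cT^{1/6}$ under some member.*

## A Proof of Theorem 1

Let $b=B_T/T$. Since $\underline\rho_P(b)\ge\sqrt b$, it suffices to consider $\sigma\in[\sqrt b,1]$. Put $u=\sigma/8$, so that $u\ge b$. Choose $s_0=2^{-i}\sigma\in[T^{-3},2T^{-3})$, and let $Q=P_{s_0}$.

**The cost of a test.** By convexity and (2), $H(P_s,P_s*\kappa_{s'})\le s'\sqrt{I(s)}$. Both $P_s$ and $P_{2s}$ can be smoothed to $P*\kappa_s*\kappa_{2s}$, so $H(P_s,P_{2s})\le3\sqrt{J^*(2s)}$. Summing over the $O(\log T)$ dyadic scales from $s_0$ to $\sigma$ gives
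$$h:=H(Q,Q^u)\le2H(Q,P_\sigma)+H(P_\sigma,P_\sigma^u)\le C\log T\,\sqrt{J^*(\sigma)}.\tag{5}$$

**A two-armed problem with noise $Q$.** Set
$$\nu=\min\big\{\lfloor1/(16h^2)\rfloor+1,\ \lceil u/b\rceil\big\},\qquad m=\lceil4\sqrt{u\nu/b}\,\rceil,\qquad Z=\lfloor B_T/(4u)\rfloor.$$
Then $2\nu\le m\le5\sqrt{u\nu/b}\le T$ and $Z\ge B_T/(8u)$.

Arm 1 has mean $0$. Arm 2 has mean $\mu_t=-u/2$, except in *high* blocks, where $\mu_t=u/2$. Divide the horizon into $M=\lfloor T/m\rfloor$ blocks of length $m$. While fewer than $Z$ blocks have been high, make the next block high with probability $\omega=\nu/m\le1/2$. The variation of $\mu$ is at most $2uZ\le B_T/2$. Since $M\omega\le B_T/(16u)\le Z/2$, each block begins with fewer than $Z$ earlier high blocks with probability at least $1/2$.

Condition on such a past, and let $N$ be the number of pulls of arm 2 in the block. The event $\{N\ge\nu\}$ depends on arm 2 only through its first $\nu-1$ rewards. Its probabilities in the low and high cases therefore differ by at most $h\sqrt{\nu-1}\le1/4$.

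- If the event has probability at least $1/4$ in the low case, the block's expected regret is at least $(1-\omega)(u/2)\nu/4\ge u\nu/16$.
- Otherwise $N<\nu\le m/2$ with probability at least $1/2$ in the high case, and the expected regret is at least $\omega um/8=u\nu/8$.

The total expected regret is thus at least
$$\frac{Mu\nu}{32}\ge\frac{T\sqrt{bu\nu}}{320}\ge cT\min\{u,\sqrt{bu}/h\}.\tag{6}$$

**Returning to $P$.** Let $D_t$ consist of the first two basis vectors. Let $\theta_t=(z_t,\mu_t+z_t,0,\dots,0)$, with $z_t$ i.i.d. of density $\kappa_{s_0}$. With noise $P$, any policy has the same observations and regret as in the two-armed problem with noise $Q$.

Except with probability $2T\exp(-T^2/16)$, all $|z_t|\le1/(8T)$. In that case the path lies in the unit ball and has variation at most $B_T$. The exceptional event contributes negligibly, since the middle term of (6) is at least $1/320$. Combining (5) and (6), and taking the supremum over $\sigma$, proves the theorem. ∎

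## B Proof of Lemma 1

Write $J=J(\sigma)$. By (2), $\ln(2/J)\le CL$. Rescale so that $\sigma=1$ and the Fisher information is $J$, and take $\|g\|_p=1$.

For complex $z$ with $|z|\le1$,
$$|\kappa(y-z)|\le\frac{\kappa(y-\operatorname{Re}z)}{\cos^2(1/2)}\le4\kappa(y).$$
So $G$ is analytic on a neighborhood of the unit disc and is bounded by 4 on the disc. Its Taylor coefficients are therefore bounded by 4. Let $G_m$ be its Taylor polynomial of degree $m=\lceil C\ln(2/J)\rceil$. On $[-1/2,1/2]$, both $|G'-G_m'|$ and $|G''-G_m''|$ are at most $Cm^22^{-m}\le\sqrt J$.

By Cauchy–Schwarz and (1), $|G'|\le2\sqrt J$ on that interval, so $|G_m'|\le3\sqrt J$ there. Bernstein's inequality for polynomials gives, for $|e|\le1/4$,
$$|G_m''(e)|\le\frac{3m\sqrt J}{\sqrt{1/4-e^2}}\le7m\sqrt J.$$
This proves the first claim.

Applying it at $e=0$ to the bounded function $g=p''/p$ gives $\|p''/p\|_p\le CL\sqrt J$. The second claim follows from $s'=s^2-p''/p$ and $|s|\le1$. ∎

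## C Proof of Theorem 2

Each pair stored in a level-$j$ cell multiplies $\det V$ by at least $1+\tau_j^2$. A cell with $n$ pairs therefore satisfies
$$n\tau_j^2/2\le(d+1)\ln(1+2T^3)\le8dL.$$
So $n\le16dL/\tau_j^2$, which bounds the number of abstentions.

Say that level $j$ is *accurate* if $|f_j(x)-\langle x,\theta_t\rangle-a_j|\le u_j$ for every $x$ shown in every round $t$ in which no cell of level at most $j$ is unsure of a shown action. Level 0 is accurate. Condition on the noise used below level $j$, and suppose level $j-1$ is accurate.

Fix such a pair $(t,x)$ and a level-$j$ cell, and put $\vartheta=(\theta_t,a_j)$. Each pair in the cell was stored when no lower cell was unsure. By (3) and the bound on the drift,
$$\tilde Y_i=\bar x_i^\top\vartheta+\beta_i+\chi_i,\qquad|\beta_i|\le2\delta u_j,$$
where the $\chi_i$ are independent and centered, with variance at most $2/I_j$.

Let $w_i=\bar x^\top V^{-1}\bar x_i$, so that $\sum w_i^2\le\tau_j^2$. The cell's prediction error is
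$$\sum_iw_i\beta_i-T^{-2}\bar x^\top V^{-1}\vartheta+\sum_iw_i\chi_i.$$

- The first term is at most $2\delta u_j\tau_j\sqrt n\le u_j/4$ in modulus.
- We have $\|\vartheta\|\le1+L+\lambda\le2\lambda$, and $\tau_j\le1/(4\lambda)$ by (2). So the second term is at most $\tau_j\|\vartheta\|/T\le u_j/4$ in modulus.
- The third term has variance at most $u_j^2/16$. It exceeds $u_j/2$ in modulus with probability at most $1/4$.

The $r$ cells are conditionally independent. By Hoeffding's inequality, their median errs by more than $u_j$ with probability at most $\exp(-r/8)$. A union bound over rounds, actions and levels finishes the proof. ∎

## D Proof of Theorem 3

Call a round *wrong* at layer $k$ if the incumbent predicts and $|f(x)-\langle x,\theta_t\rangle-a_k|>3u_k$ for some $x\in D^k$. Call it *bad* at layer $k$ if it is wrong or stops there.

If a round is not bad at layers $1,\dots,j$, then $D^{j+1}$ contains an optimal action, and all its actions have gap at most $12u_j$. So a round whose first bad layer is $k\le k^*$ costs at most $24u_k$, and every other round costs at most $12u_{k^*}$. It remains to bound the expected number of bad rounds at a layer $k\le k^*$.

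**Conditioning.** The layer that receives a reward is determined before the noise is drawn. We may therefore give each layer its own i.i.d. noise sequence, indexed by time. Condition on all randomness of the layers below $k$. The rounds that reach layer $k$, and their sets $D^k$, are then fixed. We count only these rounds, and write $\hat N=\hat N_k$ and $u=u_k$.

Greedily split time into at most $S:=\lfloor S_k\rfloor$ intervals, called *pieces*, each with variation at most $\delta u$. Let $\mathcal E$ be the event that every tracker of this layer predicts with accuracy $u$, as in Theorem 2, throughout the piece containing its first round.

Condition on the history at the start of a phase and on the phase's birth coins, and imagine that the phase never ends. The sets shown to each tracker are then fixed, because abstentions do not depend on rewards. Theorem 2 and a union bound over phases and trackers give $\Pr(\mathcal E^c)\le T^{-4}$.

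On $\mathcal E$, no phase ends in the piece where it starts. So there are at most $S$ phases. We count only rounds in the first $S$ phases and on $\mathcal E$, at an additive cost of at most 1.

**Stopped rounds.** The expected number of trackers is at most $2S+q_ST$, and each abstains at most $\hat N$ times. At most $S$ further rounds end a phase.

**Wrong rounds.** Condition on the history at the start of phase $n$, and on the layer's noise. The incumbent's behavior does not depend on births. So the rounds on which it would be wrong, if the phase never ended, are now fixed.

Within each piece, group these rounds into consecutive *chunks* of $2\hat N+1$, leaving at most $2\hat N$ over. Phases and pieces overlap in at most $2S$ pairs, so leftovers account for at most $4S\hat N$ wrong rounds in all.

Call a chunk *long* if it spans more than $1/q_n$ rounds, and *short* otherwise. Completed long chunks are disjoint in time, and each phase leaves at most one chunk incomplete. So at most $q_ST+S$ long chunks are entered in all.

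Call a short chunk *hit* if exactly one birth coin in its span succeeds, and that coin belongs to one of its first $\hat N$ wrong rounds. Short chunks are hit independently, each with probability at least
$$\hat Nq_n(1-q_n)^{1/q_n}\ge\hat Nq_n/4.$$
After such a birth, the new challenger is shown at least $\hat N+1$ wrong rounds of the same piece, unless the phase ends first. It predicts on at least one of them. On $\mathcal E$ it then differs from the incumbent by more than $2u$, and the phase ends.

Thus phase $n$ enters at most $4/(\hat Nq_n)$ short chunks in expectation. They contain at most $12/q_n$ wrong rounds in expectation.

**Summing.** The expected number of bad rounds is at most
$$C\Big(S\hat N+\hat Nq_ST+\sum_{n\le S}1/q_n\Big)\le C\Big(S\hat N+\sqrt{S\hat NT}\Big).$$
It is also at most $T$. Hence it is at most $C\min\{T,\sqrt{S_kN_kT}\}$. ∎

## E Proof of Lemma 2

Drop the index $j$ from $u,\sigma,I,\hat I$ and $\mathcal G$. Let $\eta'=\eta-a_{j-1}$, let $p$ be the density of $\eta'+\sigma\xi$, and use the notation of Lemma 1. Since $G(e)=\mathbf E(g*\kappa_\sigma)(\eta'+e)$,
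$$F(g):=\mathbf E\,\phi_g(\eta')=2\int gsp-\|g\|_p^2=I-\|g-s\|_p^2.$$
Let $\varepsilon=C_2L/\lambda$, for a large absolute constant $C_2$ chosen before $C_*$. Then $\varepsilon\le C_2\delta^2/C_*$, so $\varepsilon/\delta^2$ is as small as we wish.

**Step 1: a good candidate exists.** On each interval of the partition defining $\mathcal G$, replace $s$ by its value at the left endpoint. By (1), $p$ varies by a factor of at most 2 on the interval. The total squared error is therefore at most $2u^2\|s'\|_p^2\le C(L/\lambda)^2I$, by Lemma 1.

Since $|s|\le1/\sigma$ and $|a_{j-1}|\le2\lambda$, truncating the support and rounding the values toward zero add $O(T^{-8})$. Also $\varepsilon I\ge T^{-6}/5$ by (2). Hence some $g^*\in\mathcal G$ has $\|g^*-s\|_p^2\le\varepsilon I$.

**Step 2: one block.** Fix $m$, and put $w=1/(mu^2)$. Call a block *quiet* if the variation over its time span is at most $\delta u_{j-1}$.

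In a quiet block, condition on the noise that the tracker stores. By Theorem 2, with probability at least $1-T^{-8}$ the kept residuals are $\eta_t'+e_t$, where the $\eta_t'$ are independent copies of $\eta'$ and the $e_t$ are fixed with $|e_t|\le2u$. For $|e|\le2u$, Lemma 1 and (1) give
$$|\mathbf E\phi_g(\eta'+e)-F(g)|\le2|G'(e)-G'(0)|+\big(\exp(2/\lambda)-1\big)\|g\|_p^2\le\frac{CL}\lambda\big(I+\|g\|_p^2\big).$$
Moreover $|\phi_g|\le3(|g|*\kappa_\sigma)/\sigma$, so $\mathbf E\phi_g(\eta'+e)^2\le18\|g\|_p^2/\sigma^2$.

By Chebyshev's inequality, with probability at least $0.99$ the block average is within $43\|g\|_p\sqrt w/\lambda$ of its conditional mean. Altogether, with probability at least $0.98$, it is within $\varepsilon(I+\|g\|_p^2+w)$ of $F(g)$.

**Step 3: the median.** Consider the values
$$m\le m^*:=\max\{\hat N_{j-1}+1,\ 4/(u^2I)\}\le CN_j.$$
At most $B_T/(\delta u_{j-1})$ blocks are not quiet. For $C_1$ large, this is at most $M/10$, and also $M\ge4\ln|\mathcal G|+40L$.

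The blocks are independent. By Hoeffding's inequality, the median violates the bound of Step 2 with probability at most $\exp(-M/4)$. So with probability at least $1-T^{-8}$, for all these $m$ and all $g\in\mathcal G$,
$$\big|\hat F(g)-I+\|g-s\|_p^2\big|\le\varepsilon\big(3I+2\|g-s\|_p^2+w\big).$$
Applying this to $g^*$ and to $\hat g$ yields
$$I-\varepsilon(5I+w)\ \le\ \hat I\ \le\ I-\tfrac12\|\hat g-s\|_p^2+\varepsilon(3I+w).\tag{7}$$

**Step 4: stopping.** Training stops when $w\le\hat I$. By the left inequality in (7), this holds once $w\le I/2$, so training stops at some $m\le m^*$. At that $m$, the right inequality gives $w\le2I$. Therefore
$$|\hat I-I|\le7\varepsilon I,\qquad\|\hat g-s\|_p^2\le24\varepsilon I.$$

**Step 5: validity.** Let $G$ correspond to $\hat g$, so that $\mathbf E\psi_j(\eta'+e)=G(e)/\hat I$. Define $a_j=a_{j-1}+G(0)/\hat I$. Since $\int sp=0$, (2) gives
$$|a_j-a_{j-1}|\le C\sqrt{\varepsilon/I}\le1+\sigma.$$
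Next, $|G'(0)-I|\le\sqrt{24\varepsilon}\,I$ by Cauchy–Schwarz. By Lemma 1, $|G'(e)-G'(0)|\le C\varepsilon I$ for $|e|\le2u$. Hence
$$\big|(G(e)-G(0))/\hat I-e\big|\le C\sqrt\varepsilon\,|e|\le\delta u.$$
Finally, by (1), $\mathbf E\psi_j(\eta'+e)^2\le\exp(2/\lambda)\|\hat g\|_p^2/\hat I^2\le2/I$. This verifies (3). ∎

## F Proof of Theorem 4

Let $\Psi\ge1$ be the supremum in (4). Fix $k$, and let $j\le k$ maximize $1/(u_jI_j)$. Summing a geometric series gives $u_kN_k\le2rdL/(u_jI_j)$. Since $B_T/\delta+\lambda L^2=\widetilde O(\sqrt d\,(B_T+\sqrt d))$ and $u_k\le u_j$,
$$u_k\min\{T,\sqrt{n_kT}\}=\widetilde O(\Psi).\tag{8}$$
Also $S_kN_k\le n_k$, and $n_k$ increases with $k$.

Consider the epoch of length $\ell\ge2$. Except with probability $\exp(-\ell/16)$, the previous pool contains at least $\ell/8$ pairs. The exception costs $O(1)$ expected regret.

The rewards in that pool did not influence any action of their own epoch. So, conditionally on the coins and on all other past noise, the pool has fixed actions and independent noise. Different levels use disjoint parts of it.

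Let $k^*$ be the largest $k\le L$ with $n_k\le\lfloor\ell/(8L)\rfloor$, or $0$ if there is none. By Lemma 2, the first $k^*$ transforms are valid, except with further probability at most $LT^{-8}$.

Each coin is tossed after the action is chosen. So the epoch's expected regret is twice its expected regret on the tails rounds. Conditionally on the coins, those rounds form a fixed subsequence, and Theorem 3 applies.

By (8), the sum in Theorem 3 is $\widetilde O(\Psi)$. If $k^*=L$, then $u_{k^*}\ell\le4$. Otherwise $\ell\le16Ln_{k^*+1}$, and so
$$u_{k^*}\ell\le2u_{k^*+1}\min\big\{T,\sqrt{16Ln_{k^*+1}T}\big\}=\widetilde O(\Psi).$$
Summing over the $O(\log T)$ epochs proves (4).

For the second statement, take $\ln K\le d\ln(3T)$, so that $\Lambda=\widetilde O(d^3(B_T+1))$. Given $u$, let $\sigma=\min\{1,\lambda u\}\ge u$. Then
$$uI(\lambda u)\ge c\,\sigma I(\sigma)/\lambda^2.$$
This is immediate if $\lambda u\le1$, and follows from (2) otherwise. Since $\lambda=\widetilde O(d)$, the claim follows. ∎

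## G Proofs of Corollaries 1 and 2 and Proposition 1

**Corollary 1.** If $P$ is regular, then $\underline\rho_P\asymp\rho_P$. If $\sigma I(\sigma)$ is bounded below, then both are of order $\sqrt b$. Apply Theorems 1 and 4, using $\rho_P(2b)\le\sqrt2\rho_P(b)$. ∎

**Corollary 2.** In (a), $\gamma\in[0,2]$ by (2), and both $J$ and $J^*$ equal $\sigma^{2-\gamma+o(1)}$. So both $\rho_P(b)$ and $\underline\rho_P(b)$ equal $b^{\zeta+o(1)}$. This also gives the "if" part of (b).

Conversely, suppose $I(s)\ge s^{-\gamma}$ for some $\gamma>0$ and arbitrarily small $s$. For each such $s$, choose $T$ with $b=T^{\beta-1}\asymp s^{3+2\gamma}$.

- By (2), scales $\sigma\ge s$ contribute at most $\sqrt{5b/s}$ to $\rho_P(b)$.
- By monotonicity of $I$, scales $\sigma\le s$ contribute at most $(bs^\gamma)^{1/3}$.

Thus $\rho_P(b)=O\big(b^{(1+\gamma)/(3+2\gamma)}\big)$ along this sequence. The exponent exceeds $1/3$, so Theorem 4 gives a polynomially smaller regret. ∎

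**Proposition 1.** Part (a) follows from (2) and the convexity of Fisher information.

Let $h(v)=H(P,P^v)$ and $\bar h(\sigma)=\sup_{|v|\le\sigma}h(v)$. The triangle inequality gives $h(z\sigma)\le(|z|+1)\bar h(\sigma)$. We claim that, for every $m>0$,
$$\frac2m\big(h(m\sigma)-6\bar h(\sigma)\big)\le\sqrt{J(\sigma)}\le5\bar h(\sigma).\tag{9}$$
For the left inequality, convexity gives $H(P,P_\sigma)^2\le\mathbf Eh(\sigma\xi)^2\le9\bar h(\sigma)^2$. Now use the triangle inequality and (2).

For the right inequality, let $s=-p_\sigma'/p_\sigma$. Since $\kappa_\sigma'$ is odd,
$$I(\sigma)=-\frac12\int\kappa_\sigma'(v)\,\mathbf E\big[s(\eta+v)-s(\eta-v)\big]\,dv.$$
The expectation is at most $h(2v)\big(\|s\|_{L_2(P^v)}+\|s\|_{L_2(P^{-v})}\big)$ in modulus. Cauchy–Schwarz then gives
$$I(\sigma)\le\sigma^{-1}\sqrt{\mathbf Eh(2\sigma\xi)^2}\,\sqrt{I(\sigma)}\le5\sigma^{-1}\bar h(\sigma)\sqrt{I(\sigma)},$$
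which proves (9).

Part (b) follows from (9) with $m$ a large constant.

For (c), Prékopa's theorem shows that $-\ln(1-h(v)^2/2)$ is convex. It is also even and vanishes at $0$. Hence $h$ is nondecreasing on $[0,\infty)$, and $h(100\sigma)\ge7h(\sigma)$ for small $\sigma$. So $J(\sigma)\asymp h(\sigma)^2$ for small $\sigma$, and $P$ is regular.

For (d), an atom of mass $w$ gives $w/(4\sigma)\le\sup p_\sigma\le\int|p_\sigma'|\le\sqrt{I(\sigma)}$. At a jump $y_0$, the values $p_\sigma(y_0)$ and $p_\sigma(y_0+\sigma)$ have different finite limits as $\sigma\to0$. Cauchy–Schwarz gives
$$\big|\sqrt{p_\sigma(y_0+\sigma)}-\sqrt{p_\sigma(y_0)}\big|\le\sqrt{\sigma I(\sigma)}/2.$$
In all parts, scales bounded away from zero are covered by (2). ∎

## H Proof of Proposition 2

Fix a smooth nonzero function $\varphi$ supported in $[0,1]$, with $|\varphi|\le1/4$ and $\int\varphi=\int y\varphi=0$. Let $p^0(y)=\cos^2(\pi y/2)$ on $[-1,1]$, and let $j_0=\lceil3\log_2L\rceil$.

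Choose disjoint intervals $R_j\subset[-1/2,1/2]$ of length $1/(2L)$, for $j_0\le j\le L$. Pack $R_j$ with consecutive intervals of length $2^{-j}$, with left endpoints $y_{ji}$. For signs $\epsilon_{ji}=\pm1$, define
$$p^\epsilon=p^0+\sum_{j,i}\epsilon_{ji}\varphi_{ji},\qquad\varphi_{ji}(y)=2^{-j/2}\varphi\big(2^j(y-y_{ji})\big).$$
These are centered densities on $[-1,1]$, bounded by $5/4$. They are therefore 1-sub-Gaussian.

**(a)** Let $\sigma=c_02^{-j}$, with $c_0$ a small constant. On $R_j$, the derivative of $p^\epsilon$ is $O(2^{3j/2})$-Lipschitz, and it is $O(\sqrt T)$ everywhere. Logistic mass beyond distance $1/(8L)$ is at most $2\exp(-L^2/8)$. So on the middle half of $R_j$,
$$p_\sigma'=\sum_i\epsilon_{ji}\varphi_{ji}'+O(c_02^{j/2}+1).$$
Consequently $I(\sigma)\ge\frac12\int(p_\sigma')^2\ge c2^j/L$.

Monotonicity of $I$, together with (2) at coarser scales, gives $\sigma I(\sigma)\ge c/L^3$ on $[1/T,1]$. Theorems 1 and 4 now prove (a).

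**(b)** With the law known, take $\hat g$ to be the exact score and $\hat I_j=I_j$. Step 5 of Appendix E shows that these transforms are valid. Run ICE without challengers, that is, without steps 2 and 3. By Theorem 2 and the opening argument of Appendix D, the regret is $O(1+\sum_ku_kN_k)$. This is $\widetilde O(1)$ by the bound in (a) and by (2).

**(c)** Choose $j_1$ with $2^{j_1}\asymp C_3T^{2/3}$, for a large constant $C_3$. Fix the signs at levels $j\le j_1$, and let $q$ be the density with only those levels included. Its Fisher information is $O(2^{j_1})$.

Choose the remaining signs uniformly at random. We use the standard second-moment calculation [3]. For $j>j_1$, put $\beta_{ji}=\int\varphi_{ji}^2/q\le C4^{-j}$. The $\chi^2$-divergence of the law of $(\eta_1,\dots,\eta_T)$ from $q^{\otimes T}$ satisfies
$$1+\chi^2=\mathbf E_{\epsilon,\epsilon'}\Big(1+\sum_{j>j_1,\,i}\epsilon_{ji}\epsilon_{ji}'\beta_{ji}\Big)^T\le\exp\Big(\frac{T^2}2\sum_{j>j_1,\,i}\beta_{ji}^2\Big)\le\exp\big(CT^28^{-j_1}\big)\le1.01.$$
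So these two laws are within $0.05$ in total variation.

Consider two arms with means $(0,u)$ or $(0,-u)$, where $u=cT^{-5/6}$. Under i.i.d. noise $q$, the two transcripts are within $Cu\sqrt{T2^{j_1}}\le1/4$ in total variation. Under the mixture they are therefore within $0.35$.

For one of the two instances, the policy pulls the worse arm at least $T/2$ times with probability at least $0.3$. Hence some member of the family forces regret at least $0.15\,uT=cT^{1/6}$. ∎
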